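# How Close No-regret Dynamics Come to Nash Equilibrium: The Exact Constant for Potential-Based Rules in Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players repeatedly play a finite game with payoffs in $[0,1]$, each using regret matching or another potential-based no-regret strategy. Their play need not converge. We show that nevertheless, in every such game, the actions they use infinitely often almost surely support an $\varepsilon^*$-Nash equilibrium of the whole game, where $\varepsilon^*=(7-\sqrt{17})/8\approx 0.3596$. The constant is exact. For every $\gamma>0$ and any two such strategies with sufficiently many actions, there is a game in which, with probability at least $1-\gamma$, these actions support no $(\varepsilon^*-\gamma)$-Nash equilibrium. The same constant is exact for invariant sets of two-player best-response dynamics. The guarantee does not follow from convergence to the Hannan set, and with three players no constant below one is valid.

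**Keywords:** Regret matching, no-regret dynamic, best-response dynamic, approximate Nash equilibrium, Hannan set

**JEL classification numbers:** C72, C73, D83

## 1 Introduction

What have players learned when their learning does not converge? Most positive results on adaptive play concern special classes of games, such as zero-sum or potential games. Outside these classes play may cycle forever (Shapley, 1964), and it may abandon every action that is used in some equilibrium (Viossat, 2008). Such examples rule out exact equilibrium. They leave open how much of equilibrium behavior survives in an arbitrary game.

We study this question for the potential-based no-regret strategies of Hart and Mas-Colell (2001), of which regret matching (Hart and Mas-Colell, 2000) is the best known. These strategies drive the empirical distribution of play to the Hannan set, that is, the set of coarse correlated equilibria. Zapechelnyuk (2009) observed that this prediction is weak, asked how much the players really learn, and related their limit behavior to best-response dynamics. Viossat and Zapechelnyuk (2013) established this relation for two-player games. It yields convergence to Nash equilibrium in classes of games where best-response dynamics are well understood.

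We give an answer that covers all finite two-player games. Normalize payoffs to $[0,1]$, and call an action *recurrent* if it is played infinitely often. We prove that the recurrent actions almost surely support a mixed profile from which no player can gain more than

$$\varepsilon^*=\frac{7-\sqrt{17}}{8}=0.35961\ldots$$

by deviating to any action of the game. The profile is a limit of simple statistics of play. Either each player takes her own empirical distribution, possibly at a different date from her opponent, or one player takes her current action while the other mixes her current action with her empirical distribution. We also prove that $\varepsilon^*$ cannot be lowered, by any choice of potentials or by any way of weighting the recurrent actions.

The reason for the guarantee is as follows. A no-regret player of this kind chooses approximate best responses to the past, and her average payoff is asymptotically equal to the best-response payoff. If the current payoffs are high, little can be gained by deviating from current play. If they stay low, best-response payoffs are low as well, and little can be gained by deviating from average play. The difficulty is that the gains may be divided unequally between the players. We balance them by letting one player average over a longer history than the other.

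The closest earlier results concern fictitious play. Conitzer (2009) showed that its empirical distributions are asymptotically a $1/2$-equilibrium, and Goldberg et al. (2013) showed that $1/2$ cannot be improved. Our Lemma 2 refines Conitzer's argument. Our examples share with theirs the idea that each player wants to be one step ahead of the other. There is also a literature on algorithms designed to find approximate equilibria. Czumaj et al. (2015) obtain $0.382$ with polylogarithmic communication. Centralized polynomial-time algorithms reach $0.3393$ (Tsaknakis and Spirakis, 2008), $1/3$ (Deligkas et al., 2022) and $0.30954$ (Li and Li, 2026), up to an arbitrarily small error. Our question is different, since we take the learning rule as given and determine exactly what its long-run play contains.

Finally, we describe the scope of the result. The same constant is exact for invariant sets of two-player best-response dynamics. Exponential weights with full feedback come within any fixed margin of it in a number of periods logarithmic in the number of actions. With three players there is no nontrivial guarantee. In polymatrix games with any number of players, the exact constant for the deviation gain averaged over players is $1/3$.

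## 2 Preliminaries

Consider a finite game in which player $i$ has action set $A^i$ and payoff function $u^i$ with values in $[0,1]$. There are two players, except in Section 8. We list a player's own action first in her payoff function and extend payoffs to mixed actions by expectation. The *gap* of player $i$ at a profile $x$ of independent mixed actions is

$$g^i(x)=\max_{k\in A^i}u^i(k,x^{-i})-u^i(x^i,x^{-i}).$$

The profile is an *$\varepsilon$-equilibrium* if every gap is at most $\varepsilon$. Sets $B^i\subset A^i$ *support* an $\varepsilon$-equilibrium if there is one with $x^i\in\Delta(B^i)$ for all $i$. Deviations always range over all of $A^i$.

The game is played in periods $t=1,2,\ldots$, and $a(t)$ is the action profile in period $t$. Let $z(t)$ be the empirical distribution of $a(1),\ldots,a(t)$, with marginals $z^i(t)$ and $z^{-i}(t)$. The *regret* of player $i$ for action $k$ is

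$$R^i_k(t)=\frac1t\sum_{s=1}^t\big[u^i(k,a^{-i}(s))-u^i(a(s))\big],\qquad R^i_k(0)=0.$$

We write $R^i_{\max}(t)=\max_kR^i_k(t)$.

The number $\varepsilon^*$ is the smaller root of $4\varepsilon^2-7\varepsilon+2=0$. Throughout, we put

$$m=4\varepsilon^*-1\approx0.438,\qquad c=\frac{1+m}{2}=2\varepsilon^*\approx0.719 .$$

The quadratic equation then reads

$$(1-\varepsilon^*)(1-m)=\varepsilon^*. \tag{1}$$

## 3 No-regret Dynamics

A *potential* is a convex, continuously differentiable function $P:\mathbb R^{A^i}\to\mathbb R_+$ such that

* $P(x)=0$ if and only if $x\le0$;
* $\nabla P\ge0$, and $\nabla_kP(x)=0$ whenever $x_k\le0$.

A *potential-based strategy* consists of a potential and a *default action*. If $R^i_{\max}(t)>0$, the player draws her action in period $t+1$ with probabilities proportional to $\nabla P(R^i(t))$. Otherwise, and in particular in period 1, she plays the default action. Regret matching corresponds to $P(x)=\sum_k[x_k]_+^2$.

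**Definition 1** A *no-regret dynamic* is the process of play that results when all players use potential-based strategies, not necessarily the same, and randomize independently. An action is *recurrent* if it is played in infinitely many periods.

The following facts are known (Hart and Mas-Colell, 2001; Cesa-Bianchi and Lugosi, 2003). We include the proof because we need part (ii) to hold uniformly in the payoffs.

**Lemma 1** *Let player $i$ use a potential-based strategy with potential $P$.*

(i) *The action $k$ that she plays in period $t+1$ satisfies $R^i_k(t)\ge0$. Thus $R^i_{\max}(t)\ge0$, and $k$ is an $R^i_{\max}(t)$-best response to $z^{-i}(t)$.*

(ii) *For every $\gamma>0$ there is a date $t_\gamma$, depending only on $\gamma$ and $P$, such that with probability at least $1-\gamma$ we have $R^i_{\max}(t)\le\gamma$ for all $t\ge t_\gamma$. In particular, $R^i_{\max}(t)\to0$ almost surely.*

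**Proof.** Playing an action leaves the cumulative regret for it unchanged. Hence the regret for the default action stays at zero until some regret becomes positive. From then on the player uses actions with positive regret, and so always has one. This proves (i).

Let $r(t+1)$ be the vector with entries $u^i(k,a^{-i}(t+1))-u^i(a(t+1))$. The gradient of $P$ is uniformly continuous on $[-1,1]^{A^i}$, and convexity gives $\nabla P(x)\cdot x\ge P(x)$. Therefore

$$(t+1)P(R^i(t+1))\le tP(R^i(t))+\nabla P(R^i(t))\cdot r(t+1)+\omega_t,$$

where $\omega_t\to0$ depends only on $P$. By the definition of the strategy, the middle terms are martingale differences, with a bound that depends only on $P$. Azuma's inequality and a union bound show that $\sup_{s\ge t}P(R^i(s))\to0$ in probability, uniformly in the payoffs. Since $P$ is bounded away from zero on $\{x\in[-1,1]^{A^i}:\max_kx_k\ge\gamma\}$, part (ii) follows. □

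## 4 Approximate Equilibrium in the Long Run

For dates $t,t'$ and a weight $p\in[0,1]$, consider the profiles

$$\big(z^1(t),\,z^2(t')\big),\qquad \big(pa^1(t)+(1-p)z^1(t),\,a^2(t)\big),\qquad \big(a^1(t),\,pa^2(t)+(1-p)z^2(t)\big). \tag{2}$$

Our main result consists of the next two theorems.

**Theorem 1** *In every two-player game with payoffs in $[0,1]$, every no-regret dynamic has the following properties with probability one.*

(i) *For every $\delta\in(0,1)$ and every sufficiently large $t_0$, one of the profiles (2) with dates between $t_0$ and $\lceil t_0/\delta^2\rceil$ is an $(\varepsilon^*+7\delta)$-equilibrium.*

(ii) *The recurrent actions support an $\varepsilon^*$-equilibrium.*

**Theorem 2** *For every $\gamma\in(0,1)$ there is an integer $N$ with the following property. Let two players have at least $N$ actions each and use any potential-based strategies. Then there are payoffs in $[0,1]$ for which, with probability at least $1-\gamma$, the recurrent actions support no $(\varepsilon^*-\gamma)$-equilibrium.*

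The proofs are in Sections 5 and 6. Note that Theorem 1 is about what the history of play contains. The dates and the weight in (2) are selected afterwards, using both players' payoffs. Some selection is necessary: the current profile and the pair $(z^1(t),z^2(t))$ can both keep a gap of almost $1/2$ forever, as we show at the end of Section 6.

Convergence to the Hannan set does not imply Theorem 1.

**Example 1.** Each player has $L$ ordinary actions. Against ordinary actions, these pay $1/2$ if the two actions match and $0$ otherwise. For each ordinary action $k$ there is also an extra action that pays $1$ against $k$ and $1/2-1/L$ against the other ordinary actions. All remaining payoffs are zero. The uniform distribution on matching ordinary pairs has no positive regret, so it belongs to the Hannan set. Yet at any profile $(x,y)$ supported on ordinary actions, the gap of player 1 is at least

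$$\frac12-\frac1L+\frac12\max_ky_k-\frac12\sum_kx_ky_k\ \ge\ \frac12-\frac1L .$$

## 5 Proof of the Upper Bound

The argument is deterministic, and we give it in continuous time so that it applies to other processes too. A *path* is a pair of measurable functions $x^i:(0,\infty)\to\Delta(A^i)$. Put

$$X^i(t)=\frac1t\int_0^tx^i(s)\,ds,\qquad d^i(t)=u^i(x^i(t),x^{-i}(t)),\qquad D^i(t)=\int_0^td^i(s)\,ds,$$

and let $M^i(t)=t\max_ku^i(k,X^{-i}(t))$. The path is *$\delta$-accurate* on an interval if, for both players,

$$t\,u^i(x^i(t),X^{-i}(t))\ge M^i(t)-\delta t\qquad\text{and}\qquad|M^i(t)-D^i(t)|\le\delta t. \tag{3}$$

The first inequality is required for almost all $t$ in the interval, and the second for all. They say that each player approximately best responds to the past and that her maximal regret is approximately zero.

**Proposition 1** *Let $\delta\in(0,1)$ and $t_0>0$, and let a path be $\delta$-accurate on $[t_0,t_0/\delta^2]$. Then one of the profiles (2), with $x^i$ and $X^i$ in place of $a^i$ and $z^i$ and with dates in this interval, is an $(\varepsilon^*+6\delta)$-equilibrium.*

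Write $t_1=t_0/\delta$ and $t_2=t_0/\delta^2$. We first bound the gaps when the players average up to different dates.

**Lemma 2** *Under the assumptions of Proposition 1, let $t_1\le S\le T\le\min\{2S,t_2\}$. The gaps at $(X^1(T),X^2(S))$ satisfy*

$$g^1\le\frac1{ST}\left[\int_0^Ss\,d^1(s)\,ds+\int_S^T(T-s)\big(1-d^1(s)\big)\,ds\right]+5\delta, \tag{4}$$

$$g^2\le\frac1{ST}\left[\int_0^Ss\,d^2(s)\,ds+S\int_S^Td^2(s)\,ds\right]+3\delta. \tag{5}$$

**Proof.** For almost every $s\le t_2$,

$$\int_0^su^i(x^i(s),x^{-i}(\sigma))\,d\sigma\ \ge\ D^i(s)-2\delta\max\{s,t_1\}. \tag{6}$$

For $s\ge t_0$ this follows from (3). For $s<t_0$ the right-hand side is negative.

Payoffs lie in $[0,1]$, so changing the upper limit of the integral in (6) from $s$ to $S$ lowers it by at most $[s-S]_+$. Integrating over $s\in[0,T]$ gives

$$ST\,u^1(X^1(T),X^2(S))\ge\int_0^T(T-s)d^1(s)\,ds-\frac{(T-S)^2}2-2\delta T^2 .$$

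The best-response payoff of player 1, multiplied by $ST$, is $TM^1(S)\le TD^1(S)+\delta ST$. Subtracting and using $T\le2S$ gives (4).

For player 2 we use (6) only for $s\le S$. Raising the upper limit to $T$ cannot lower the integral, so

$$ST\,u^2(X^2(S),X^1(T))\ge\int_0^S(S-s)d^2(s)\,ds-2\delta S^2 .$$

Subtracting this from $SM^2(T)\le SD^2(T)+\delta ST$ gives (5). □

**Proof of Proposition 1.** Write $\varepsilon=\varepsilon^*$. There are three steps.

*Step 1: high current payoffs.* Suppose that $d^1(t)+d^2(t)\ge4\varepsilon$ at some $t\in[t_0,t_2]$ where (3) holds. Drop the argument $t$ and assume, by symmetry, that $d^1\ge d^2$. Then $d^1\ge2\varepsilon>1-\varepsilon$, so $p=(1-\varepsilon)/d^1$ lies in $[0,1]$. Consider the profile $(px^1+(1-p)X^1,\,x^2)$. Mixtures of this form are used by Tsaknakis and Spirakis (2008).

Player 1 earns at least $pd^1=1-\varepsilon$, so her gap is at most $\varepsilon$. The gap of player 2 is convex in her opponent's mixed action, and $x^2$ is a $\delta$-best response to $X^1$. Since $1-d^2\le d^1-m$, her gap is at most

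$$p(1-d^2)+\delta\le(1-\varepsilon)\Big(1-\frac m{d^1}\Big)+\delta\le(1-\varepsilon)(1-m)+\delta=\varepsilon+\delta .$$

We may therefore assume from now on that

$$d^1+d^2\le4\varepsilon\quad\text{almost everywhere on }[t_0,t_2]. \tag{7}$$

*Step 2: balanced histories.* Define the continuous functions

$$\eta^i(t)=\frac1{t^2}\int_0^ts\,\big(d^i(s)-2\varepsilon\big)\,ds\ \le\ \frac12-\varepsilon .$$

By (7), $\eta^1+\eta^2\le(t_0/t_1)^2\le\delta$ on $[t_1,t_2]$. If $\eta^1(t)\le\delta$ and $\eta^2(t)\le\delta$ at some $t$ in this interval, then Lemma 2 with $S=T=t$ finishes the proof. Otherwise the interval is covered by the disjoint, relatively open sets $\{\eta^1>\delta\}$ and $\{\eta^2>\delta\}$. One of them must be the whole interval. By symmetry, assume that $\eta^1>\delta$ throughout.

*Step 3: unbalanced histories.* Let $S$ minimize $t\eta^1(t)$ on $[t_1,t_2]$, and put $\eta=\eta^1(S)$. Then $\delta S<S\eta\le t_1/2$, so $2S<t_2$. Since $(t^2\eta^1(t))'=t(d^1(t)-2\varepsilon)$ almost everywhere, integration by parts and the choice of $S$ give

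$$\int_S^t(d^1-2\varepsilon)\,ds=t\eta^1(t)-S\eta+\int_S^t\eta^1(s)\,ds\ \ge\ S\eta\ln\frac tS\ \ge\ 0\qquad(S\le t\le2S). \tag{8}$$

Choose $r\in[0,1]$ such that

$$\eta=\varepsilon r-\big(\tfrac12-\varepsilon\big)r^2 .$$

This is possible because the right-hand side vanishes at $r=0$ and equals $2\varepsilon-\frac12>\frac12-\varepsilon$ at $r=1$. Let $T=(1+r)S$.

Integrating (8) over $t\in[S,T]$ gives $\int_S^T(T-s)(d^1-2\varepsilon)\,ds\ge0$. Hence the bracket in (4) is at most

$$S^2\Big[\varepsilon+\eta+\big(\tfrac12-\varepsilon\big)r^2\Big]=\varepsilon ST .$$

By (7), (8) and $\eta^2(S)\le\delta-\eta$, the bracket in (5) is at most

$$S^2\big[\varepsilon+\delta-\eta+2\varepsilon r-\eta\ln(1+r)\big]=\varepsilon ST+S^2\Big[\delta+\big(\tfrac12-\varepsilon\big)r^2-\eta\ln(1+r)\Big].$$

Now $\eta\ge(2\varepsilon-\frac12)r$ and $\ln(1+r)\ge r\ln2$, while

$$\big(2\varepsilon-\tfrac12\big)\ln2>0.15>\tfrac12-\varepsilon .$$

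So the bracket in (5) is at most $(\varepsilon+\delta)ST$. Both gaps at $(X^1(T),X^2(S))$ are therefore at most $\varepsilon+5\delta$. □

**Proof of Theorem 1.** Put $x^i(t)=a^i(\lceil t\rceil)$. By Lemma 1(i), the inequalities (3) hold at $t$ with $R^i_{\max}(\lceil t\rceil-1)+1/t$ in place of $\delta$. By Lemma 1(ii), this error tends to zero almost surely. Hence Proposition 1 applies for all large $t_0$. Rounding its dates up to integers changes the gaps by $O(1/t_0)$, which proves (i).

For (ii), let $\delta\to0$ and $t_0\to\infty$. The weight that the profiles (2) put on non-recurrent actions tends to zero. Any limit point of the selected profiles is an $\varepsilon^*$-equilibrium supported on recurrent actions. □

## 6 Proof of the Lower Bound

We construct games in which the players move together slowly around a circle. Against every profile on the circle there is a profitable deviation outside it, but these deviations never do well against the accumulated history.

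Fix $\kappa\in(0,1/4]$ and a large even integer $q$. Let $L=q^2$ and $C=\mathbb Z/L\mathbb Z$. Partition $C$ into the *couples* $\{1,2\},\{3,4\},\ldots,\{L-1,L\}$. Define $\varphi$ on $C$ by $\varphi(j)=1-j/L$ for $j=0,\ldots,L-1$. Then $\varphi(0)=1$, and $\varphi(j)+\varphi(-j)=1$ for $j\ne0$.

For each player choose a function $v^i:C\to[\frac13,1]$ and a finite family $H^i$ of functions $h:C\to[\frac13,1]$. We require each $h\in H^i$ to satisfy

$$h(l)+h(l')\le v^i(l)+v^i(l')\quad\text{for all but at most }2/\kappa\text{ couples }\{l,l'\}. \tag{9}$$

In the resulting *circle game*, player $i$ has an opening action $\mathsf o$, a waiting action $\mathsf w$, the actions in $C$, and one outside action for each $h\in H^i$. Her payoffs are shown in Fig. 1, where her own action is the row and $\tau>0$ is small. All payoffs not shown are zero. This includes the payoffs of any surplus actions that we add to reach a prescribed number of actions.

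| | $\mathsf o$ | $\mathsf w$ | $l\in C$ |
|---|---|---|---|
| $\mathsf o$ | $1/2$ | $0$ | $0$ |
| $\mathsf w$ | $1$ | $1-\tau$ | $0$ |
| $k\in C$ | $0$ | $\varphi(k-1)$ | $v^i(l)\varphi(k-l)-\frac1q\mathbf 1_{\{k=l\}}$ |
| $h\in H^i$ | $0$ | $0$ | $h(l)-\kappa$ |

Fig. 1: Payoffs of player $i$ in a circle game

The *alternating* circle game is the following special case. The pair $(v^1(l),v^2(l))$ equals $(1,m)$ for odd $l$ and $(m,1)$ for even $l$. Each $H^i$ consists of all functions $h:C\to\{m,1\}$ that satisfy (9).

**Lemma 3** *In the alternating circle game with $L\ge1/\kappa$, at every profile $(x,y)\in\Delta(C)\times\Delta(C)$ some player has a gap of at least $\varepsilon^*-3\kappa$.*

**Proof.** *Step 1: a table of losses.* Let $B$ be the union of the couples to which $x+y$ gives mass at least $\kappa$. There are at most $2/\kappa$ such couples. Put

$$\alpha^i(l)=1-v^i(l),\ \ \beta(l)=1\quad(l\in B),\qquad\qquad\alpha^i(l)=0,\ \ \beta(l)=c\quad(l\notin B).$$

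Define a vector of losses $\ell=(\ell^1,\ell^2)$ by

$$\ell(k,l)=\begin{cases}\varphi(l-k)\,\big(\beta(l),\alpha^2(k)\big)+\varphi(k-l)\,\big(\alpha^1(l),\beta(k)\big),&k\ne l,\\ \big(\alpha^1(k),\alpha^2(k)\big),&k=l\in B,\\ (c,c),&k=l\notin B.\end{cases}$$

The first line is a convex combination of two vectors. Let $\bar\ell^i=\sum_{k,l}x_ky_l\,\ell^i(k,l)$. We claim that $g^i(x,y)\ge\bar\ell^i-3\kappa$. By symmetry it is enough to consider player 1.

Let $h=1$ on $B$. In each other couple, let $h=1$ on a member with the larger $y$-mass and $h=m$ on the other member. Then $h\in H^1$. Writing $\Phi(l)=\sum_kx_k\varphi(k-l)$, we have

$$g^1(x,y)\ge\sum_ly_l\big[h(l)-v^1(l)\Phi(l)\big]-\kappa .$$

For $l\in B$ the bracket equals $\sum_kx_k\ell^1(k,l)$. Consider a couple $\{l,l+1\}$ outside $B$. Here $|\Phi(l+1)-\Phi(l)|=|1/L-x_l|\le\kappa$. With sums taken over this couple, $\sum yh$ is at least $\sum yv^1$ and at least $c\sum y$. The couple therefore contributes at least

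$$\Big(\sum yh\Big)\big(1-\max\{\Phi(l),\Phi(l+1)\}\big)\ \ge\ c\sum y\,(1-\Phi)-\kappa\sum y .$$

For $l\notin B$ we have $c(1-\Phi(l))=\sum_kx_k\ell^1(k,l)-cx_l$ and $x_l\le\kappa$. Summing over couples proves the claim. It remains to show that $\max\{\bar\ell^1,\bar\ell^2\}\ge\varepsilon^*$.

*Step 2: no large atom.* Let $I$ and $J$ be the indicators of the odd and the even elements of $B$. Since $1-m\ge1-c$, the definition of $\ell$ gives

$$\ell^1(k,l)+\ell^2(k,l)\ge c+(1-c)\big(I(k)+J(l)\big)-m\mathbf 1_{\{k=l\in B\}} .$$

Consequently,

$$\bar\ell^1+\bar\ell^2\ge c+\sum_kI(k)\,x_k(1-c-my_k)+\sum_lJ(l)\,y_l(1-c-mx_l).$$

We have $c=2\varepsilon^*$ and $1-c>m/2$. So we are done unless $y_\theta>1/2$ for some odd $\theta\in B$, or $x_\theta>1/2$ for some even $\theta\in B$. These cases are symmetric, and we treat the first.

*Step 3: a large atom.* Write $y_\theta=1-b$, where $b<1/2$, and put $\rho=\varepsilon^*/(1-mb)$. Then $\rho<1/2$ and $\rho-\varepsilon^*=\rho mb$. It suffices to show that for every $k$,

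$$V_k:=\sum_ly_l\big[\rho\,\ell^1(k,l)+(1-\rho)\,\ell^2(k,l)\big]\ge\varepsilon^* .$$

Let $k=\theta$. Then $\ell(\theta,\theta)=(0,1-m)$, and every other $\ell(\theta,l)$ dominates a convex combination of $(c,1-m)$ and $(0,1)$. Using (1),

$$V_\theta\ge(1-\rho)(1-m)+b\min\{\rho c,(1-\rho)m\}\ge\varepsilon^*-\rho mb(1-m)+\rho mb\ge\varepsilon^* .$$

Let $k\in B\setminus\{\theta\}$. The components of $\ell(k,\theta)$ sum to at least $1$, and those of every $\ell(k,l)$ sum to at least $1-m$. Since $\rho<1/2$,

$$V_k\ge\rho\big[1-b+b(1-m)\big]=\varepsilon^* .$$

Let $k\notin B$. Then $\ell(k,\theta)$ is a convex combination of $(1,0)$ and $(0,c)$, and the components of every $\ell(k,l)$ sum to at least $c$. So $V_k$ is at least the smaller of

$$\rho(1-b+bc)\qquad\text{and}\qquad c\big[(1-b)(1-\rho)+b\rho\big].$$

The first is at least $\varepsilon^*$ because $c>1-m$. The second is at least $c/2=\varepsilon^*$ because $b,\rho<1/2$. □

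We next show that approximate best responses keep play on the circle. All constants implied by $O(\cdot)$ below are absolute.

**Lemma 4** *Consider any circle game, with $q$ sufficiently large given $\kappa$. Put $\zeta=q^{-4}$, and let $T_0\ge q^4$ be an integer. Suppose that a sequence of play satisfies the following conditions:*

* *it is $(\mathsf o,\mathsf o)$ in period 1 and $(\mathsf w,\mathsf w)$ in periods $2,\ldots,T_0$;*
* *for all $t\ge T_0$ and both players, $a^i(t+1)$ is a $\zeta$-best response to $z^{-i}(t)$;*
* *the maximal regrets tend to zero.*

*Then each player's set of recurrent actions is $C$. Whenever both actions are in $C$, they are equal or adjacent. At every date, each action in $C$ has frequency $O(1/q)$, and so do the periods in which the two players' actions differ.*

**Proof.** Call an action *admissible* at $t$ if it is a $\zeta$-best response at that date. Note that $1/t\le\zeta$ for $t\ge T_0$.

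Fix a player $i$ and a date $t\ge T_0$ such that only $\mathsf w$ and actions in $C$ have been used after period 1. Write $y=z^{-i}(t)$ and $U(k)=u^i(k,y)$. We regard $\mathsf w$ as occupying position 1 of the circle, and put

$$\mu(l)=v^i(l)y(l)+y(\mathsf w)\mathbf 1_{\{l=1\}},\qquad W^i(t)=\sum_{l\in C}\mu(l)\in[0.3,1].$$

Then $U(k)=\sum_l\mu(l)\varphi(k-l)-y(k)/q$ for $k\in C$. Hence, for $1\le d<L$,

$$U(k)-U(k-d)=\mu\{k-d+1,\ldots,k\}-\frac{d\,W^i}L+\frac{y(k-d)-y(k)}q. \tag{10}$$

Let $W=\min\{W^1,W^2\}$.

*Step 1: leaving the waiting action.* Let $T_1$ be the first date at which some player has used action 1 with frequency at least $1/L$. For $T_0\le t<T_1$, only $\mathsf w$ and $1$ are admissible, by induction on $t$. Indeed, every other action in $C$ earns at least $0.3/L-1/(qL)>\zeta$ less than action 1, and the remaining actions earn at most $1/L$.

In every period after the first, action 1 earns at least as much as $\mathsf w$, and against $\mathsf w$ it earns $\tau$ more. If $T_1$ were infinite, the regret for action 1 would thus eventually exceed $\tau/2$. So $T_1$ is finite. At that date each player has used action 1 with frequency at most $2/L$.

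*Step 2: the induction hypothesis.* For $j\ge1$, let $T_{j+1}$ be the first date $t\ge T_j$ such that someone plays $j+1$ (modulo $L$) in period $t+1$. *Phase $j$* consists of periods $T_j+1,\ldots,T_{j+1}$. Its *old action* is $\mathsf w$ if $j=1$, and $j-1$ otherwise. Put $T_j'=(1+10/L)T_j$. We prove by induction on time that the following hold whenever $T_k\le t\le T_{k+1}$.

(P1) Up to date $t$, in each phase $j$ the players use only $j$ and the old action, and in periods later than $T'_j$ they use only $j$.

(P2) We have $t\le(1+2/q)T_k$, and for all $j<k$,

$$\left|1-\frac{T_j}{T_{j+1}}-\frac{W(T_{j+1})}q\right|\le\frac{20}L .$$

We first draw some consequences. By (P2),

$$\Big(1+\frac1{5q}\Big)T'_j\le T_{j+1}\le\Big(1+\frac2q\Big)T_j\qquad(j<k). \tag{11}$$

Let $\nu_d$ be the frequency with which the opponent has occupied positions $k-d+1,\ldots,k$. If $d<k$, she has done so in all periods later than $T'_{k-d+1}$. If $d\ge k$, she has done so in all periods but the first. Therefore

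$$1-\nu_d\le\max\Big\{\Big(1+\frac1{5q}\Big)^{1-d},\ \zeta\Big\}\qquad(2\le d\le L/2). \tag{12}$$

In particular, positions $k+1,\ldots,k+L/2$ have total frequency at most $\zeta$.

By (11), $\sum_{j\le k}T_j=O(qt)$. Thus the intervals $(T_j,T'_j]$, the uses of action 1 up to $T_1$, and the current phase together account for $O(t/q)$ periods. In all other periods the players choose the same action. Up to an error $O(1/q)$ in total mass, the restriction of $y$ to $C$ is obtained by putting mass $n_j/t$ on action $j$ for each $j<k$, where $n_j=T_{j+1}-T_j$.

We have $n_j\le2T_j/q$, and the dates $T_j\le t$ with $j$ in a given residue class modulo $L$ sum to at most $2t$. Moreover, (P2) gives $n_j=T_{j+1}W(T_{j+1})/q+O(T_j/q^2)$, and $tW(t)$ changes by at most one per period. So $n_{j+1}-n_j=O(T_j/q^2)$ for $j+1<k$. It follows that

$$\max_{l\in C}y(l)=O(1/q),\qquad\sum_{\text{couples }\{l,l'\}}|y(l)-y(l')|=O(1/q). \tag{13}$$

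*Step 3: only $k$, $k+1$ and the old action can be admissible.* For $2\le d\le L/2$, (10) and (12) give

$$U(k+d)-U(k+1)\le\zeta-0.3/L<-\zeta .$$

For $2\le d<L/2$, (12) and Bernoulli's inequality give $(d-1)(1-\nu_d)\le5q\nu_d$, and hence $\nu_d\ge1/(6q)$. By (10),

$$U(k)-U(k-d)\ge\Big(1-\frac dL\Big)\frac{\nu_d}3-\frac dL(1-\nu_d)-\frac{\nu_d}q\ge\nu_d\Big(\frac16-\frac{11}q\Big)>\zeta .$$

If $k=1$, the same bound holds for $d=1$, because $\nu_1=1-1/t$. If $k\ge2$, the opponent has played in $C$ with frequency at least $1/(6q)$. Against such play, action 1 earns at least $1/(3L)$ more than $\mathsf w$. So $U(1)-U(\mathsf w)\ge1/(18q^3)-\zeta>\zeta$.

Taking $d=\lceil q^{3/2}\rceil$ in (12) shows that $U(k)\ge W^i-O(q^{-1/2})$. This excludes $\mathsf o$ and the surplus actions. Finally, for $h\in H^i$, (9) and (13) give

$$U(h)\le\sum_{l\in C}\big(v^i(l)-\kappa\big)y(l)+O\Big(\frac1{\kappa q}\Big)\le W^i-\kappa+O\Big(\frac1{\kappa q}\Big).$$

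So no outside action is admissible.

*Step 4: the old action is abandoned by $T'_k$.* Let $\Delta^i(t)$ be the cumulative payoff advantage of $k$ over the old action for player $i$. Since $t\le2T_k$, the old action is admissible only if $\Delta^i(t)\le2\zeta T_k$.

Suppose that $k\ge2$. During the phase, $\Delta^i$ rises by at least $1/(2q)$ when the opponent plays $k-1$, and by at least $1/4$ when she plays $k$. A player who opens the phase by playing $k$ has $\Delta^i(T_k)\ge-\zeta T_k$. After $\lceil T_k/L\rceil$ periods the old action is therefore inadmissible for her, and she plays $k$ for the rest of the phase. The other player starts from an advantage of at least $-T_k/L$, since no period contributes less than $-1/L$. After $\lceil5T_k/L\rceil$ further periods her advantage is at least $T_k/(4L)>2\zeta T_k$.

Suppose that $k=1$. Some player has used action 1 at least $T_1/L$ times. Her opponent then has $\Delta^i\ge T_1/(4L)-1>2\zeta T_1$ and plays 1 throughout the phase. After $\lceil T_1/L\rceil$ periods the same is true of the first player. In both cases (P1) is maintained.

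*Step 5: the length of the phase.* At date $T_k$, each player has used $k$ with frequency at most $2/L$. This follows from Step 1 if $k=1$, and from (12) applied to the previous phase otherwise. Together with (P1), it gives

$$\big|y(k)-(1-T_k/t)\big|\le10/L .$$

By (10) and (12), $U(k+1)-U(k)$ exceeds $(y(k)-W^i/q)/q$ by an amount between $0$ and $\zeta$. Hence, for player $i$,

$$k+1\text{ is admissible only if }\ 1-\frac{T_k}t\ge\frac{W^i(t)}q-\frac{11}L,$$

$$k\text{ is admissible only if }\ 1-\frac{T_k}t\le\frac{W^i(t)}q+\frac{11}L.$$

The first condition shows that the phase lasts beyond $T'_k+1$ and gives the required lower bound on $1-T_k/T_{k+1}$. If $t\ge T'_k$ and the phase continues in period $t+1$, both players play $k$, so the second condition holds for both. The phase therefore ends by $(1+2/q)T_k$. Applying the second condition at $t=T_{k+1}-1$ gives the required upper bound, since one period changes each side by at most $1/t\le\zeta$.

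Thus (P2) is maintained and every phase is finite. The assertions of the lemma follow from (P1) and Steps 1 and 2. □

**Proof of Theorem 2.** Take $\kappa=\gamma/4$, and choose $q$ so large that Lemmas 3 and 4 apply. Let $N$ be the number of actions of a player in the alternating circle game, without surplus actions. It does not depend on $\tau$.

Given the two strategies, label each player's default action $\mathsf o$. By Lemma 1(ii), there is $T_0\ge q^4$ such that, whatever the payoffs, with probability at least $1-\gamma$ both maximal regrets are at most $\zeta$ from date $T_0$ on and tend to zero. Now set $\tau=1/(2T_0)$.

Play starts with $(\mathsf o,\mathsf o)$. The cumulative regrets are then $1/2$ for $\mathsf w$, zero for $\mathsf o$, and $-1/2$ for all other actions. A period of $(\mathsf w,\mathsf w)$ lowers the cumulative regret for $\mathsf o$ and raises no cumulative regret by more than $\tau$. So $\mathsf w$ is the only action with positive regret up to date $T_0$, and play is $(\mathsf w,\mathsf w)$ in periods $2,\ldots,T_0$.

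By Lemma 1(i), the conditions of Lemma 4 hold with probability at least $1-\gamma$. On that event the recurrent actions are those in $C$. By Lemma 3 they support no $(\varepsilon^*-\gamma)$-equilibrium. □

The same argument applies to every circle game. In particular, it shows why Theorem 1 has to reweight the history. Take $v^1\equiv1$ and $v^2\equiv1/2$. Let $H^1$ consist of the constant function $1$, and let $H^2$ consist of the functions that equal $1$ at one point and $1/2$ elsewhere. At every pure profile in $C\times C$, player 2 has a gap of at least $1/2-\kappa$. For large $t$, the distributions $z^1(t)$ and $z^2(t)$ are within $O(1/q)$ of each other and have atoms of size $O(1/q)$. So at $(z^1(t),z^2(t))$ player 1 earns $1/2+O(1/q)$, and her gap is at least $1/2-\kappa-O(1/q)$.

## 7 Best-response Dynamics and Exponential Weights

Proposition 1 does not refer to potentials, so it applies to other learning processes. Consider the best-response dynamic $\dot X^i\in BR^i(X^{-i})-X^i$ on $\Delta(A^1)\times\Delta(A^2)$, where $BR^i$ is the set of mixed best responses. A set is *invariant* if through each of its points there is a solution, defined for all real times, that stays in the set. An action is *used* in the set if it has positive probability at some point of the set.

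**Corollary 1** *In a two-player game with payoffs in $[0,1]$, the actions used in any nonempty invariant set of the best-response dynamic support an $\varepsilon^*$-equilibrium. No smaller constant is valid for all such games.*

**Proof.** Take a solution that stays in the set, and change time from $s$ to $t=e^s$. Then $tX^i(t)=\int_0^tx^i$, where $x^i(t)\in BR^i(X^{-i}(t))$ almost everywhere. After a change on a null set, $x^i(t)$ is supported on used actions.

For almost every $t$, the function $M^i$ and all the functions $t\,u^i(k,X^{-i}(t))$ are differentiable. Those that attain the maximum then have the same derivative as $M^i$. Hence $(M^i)'=d^i$ and $M^i=D^i$, an observation that goes back to Monderer et al. (1997). The path is thus $\delta$-accurate for every $\delta$. Proposition 1 and compactness give the first assertion.

Under regret matching in a two-player game, the limit set of $(z^1(t),z^2(t))$ is almost surely invariant (Viossat and Zapechelnyuk, 2013, Theorem 1). It uses only recurrent actions, so Theorem 2 gives the second assertion. □

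The guarantee can also be reached quickly. Under *exponential weights* with full feedback and step $\delta$, a player gives each action a probability proportional to $e^{\delta U}$. Here $U$ is the cumulative payoff of that action against the opponent's past mixed actions.

**Corollary 2** *Consider a two-player game with payoffs in $[0,1]$ and at most $N\ge2$ actions per player. Let both players use exponential weights with full feedback and step $\delta\in(0,1)$. Then their first $\lceil3\delta^{-4}\ln N\rceil$ mixed actions generate an $(\varepsilon^*+6\delta)$-equilibrium of the form given in Proposition 1.*

**Proof.** Hold each mixed action constant during its period. At integer dates,

$$0\le M^i(t)-D^i(t)\le\frac{\ln N}\delta+\frac{\delta t}8 .$$

The upper bound is Theorem 2.2 of Cesa-Bianchi and Lugosi (2006). For the lower bound, Jensen's inequality shows that $\delta^{-1}\ln\big(|A^i|^{-1}\sum e^{\delta U}\big)$ grows in each period by at least the player's payoff. This quantity starts at zero and is at most $M^i$.

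Since entropy is at most $\ln N$, the mean of $U$ under the next mixed action is at least $M^i-\delta^{-1}\ln N$. Passing to non-integer dates adds at most $1$ to these errors. The path is therefore $\delta$-accurate from $t_0=3\delta^{-2}\ln N$ on. □

## 8 More Than Two Players

With three players, a no-regret strategy responds to the joint history of two opponents. That history may say nothing about how an action fares when the opponents mix independently.

**Theorem 3** *For every $\gamma\in(0,1)$ there is an integer $N$ with the following property. Let three players have at least $N$ actions each and use any potential-based strategies. Then there are payoffs in $[0,1]$ for which, with probability at least $1-\gamma$, the recurrent actions support no $(1-\gamma)$-equilibrium.*

**Proof.** Let $\kappa=\gamma/5$. Players 1 and 2 play a circle game as in the proof of Theorem 2, unaffected by player 3. The default action of player 3 always pays $\kappa$. For each $B\subset C$ with $|B|\le1/\kappa$, she has an action that pays $1$ when $a^1,a^2\in C$ and either $a^1\in B$ or $a^1-a^2\notin\{-1,0,1\}$. All her other payoffs are zero.

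On the event where Lemma 4 applies, each of these actions has average payoff $O(1/(\kappa q))$ at every date. This is less than $\kappa$ for large $q$. So player 3 never has a positive regret and always plays her default action.

Now let players 1 and 2 mix independently according to $x,y\in\Delta(C)$, and take $B=\{k:x_k\ge\kappa\}$. The corresponding action fails to pay $1$ with probability at most $3\kappa$. The gap of player 3 is at least $1-4\kappa>1-\gamma$. □

A guarantee survives when interactions are pairwise. A game is *polymatrix* if $u^i(a)=\sum_{j\ne i}u^{ij}(a^i,a^j)$ for every $i$. Let $\bar g$ denote the average of the players' gaps.

**Proposition 2** *In every polymatrix game with total payoffs $u^i$ in $[0,1]$, every no-regret dynamic almost surely satisfies*

$$\liminf_{t\to\infty}\bar g(a(t))+2\limsup_{t\to\infty}\bar g\big((z^i(t))_i\big)\le1 .$$

*In particular, the recurrent actions support a profile with $\bar g\le1/3$. No smaller constant is valid, even for two players.*

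**Proof.** Treat the opponents of player $i$ as a single player. Inequality (4) with $S=T=t$ uses only the conditions (3) for player $i$. In a polymatrix game, her payoffs against $z^{-i}(t)$ equal her payoffs against the product of its marginals. Hence

$$g^i\big((z^j(t))_j\big)\le\frac1{t^2}\int_0^ts\,d^i(s)\,ds+o(1)\le\frac1{t^2}\int_0^ts\,\big[1-g^i(a(\lceil s\rceil))\big]\,ds+o(1).$$

Averaging over players gives the inequality. One of its two limits is then at most $1/3$, and a suitable limit point of the corresponding profiles is supported on recurrent actions and has $\bar g\le1/3$.

For sharpness, take the circle game with $v^1\equiv v^2\equiv2/3$. Let each $H^i$ consist of the functions that equal $1$ at one point and $2/3$ elsewhere. At $(x,y)\in\Delta(C)\times\Delta(C)$, the two payoffs sum to at most $\frac23(1+\sum_kx_ky_k)$. So

$$g^1+g^2\ge\frac23+\frac13\Big(\max_kx_k+\max_ky_k-2\sum_kx_ky_k\Big)-2\kappa\ge\frac23-2\kappa .$$

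As in the proof of Theorem 2, $q$ and $\tau$ can be chosen so that the recurrent actions are those in $C$ with probability arbitrarily close to one. □

## References

Cesa-Bianchi, N. and G. Lugosi (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning 51*, 239–261.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Conitzer, V. (2009). Approximation guarantees for fictitious play. In *Proceedings of the 47th Annual Allerton Conference on Communication, Control, and Computing*.

Czumaj, A., A. Deligkas, M. Fasoulakis, J. Fearnley, M. Jurdziński, and R. Savani (2015). Distributed methods for computing approximate equilibria. arXiv:1512.03315.

Deligkas, A., M. Fasoulakis, and E. Markakis (2022). A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. arXiv:2204.11525.

Goldberg, P. W., R. Savani, T. B. Sørensen, and C. Ventre (2013). On the approximation performance of fictitious play in finite games. *International Journal of Game Theory 42*, 1059–1083.

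Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica 68*, 1127–1150.

Hart, S. and A. Mas-Colell (2001). A general class of adaptive strategies. *Journal of Economic Theory 98*, 26–54.

Li, D. and H. Li (2026). A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317.

Monderer, D., D. Samet, and A. Sela (1997). Belief affirming in learning processes. *Journal of Economic Theory 73*, 438–452.

Shapley, L. S. (1964). Some topics in two-person games. In M. Dresher, L. S. Shapley, and A. W. Tucker (Eds.), *Advances in Game Theory*, pp. 1–28. Princeton University Press.

Tsaknakis, H. and P. G. Spirakis (2008). An optimization approach for approximate Nash equilibria. *Internet Mathematics 5*, 365–382.

Viossat, Y. (2008). Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. *Mathematical Social Sciences 56*, 27–43.

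Viossat, Y. and A. Zapechelnyuk (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory 148*, 825–842. arXiv:1207.0660.

Zapechelnyuk, A. (2009). Limit behavior of no-regret dynamics. Working paper, University of Bonn and KSE-KEI.
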